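# Multidimensional Rates of Aging Are Identifiable Under Unknown Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

A cross-sectional study sees each individual once, so its conclusions about individual change depend on an identifiability theorem. For the aging model $x_t=f(rt)+\epsilon$, Pierson et al. (2019) proved that $f$ is identifiable among smooth order isomorphisms when the laws of the rates $r$ and the noise $\epsilon$ are known. They conjectured that the noise law need not be known. We prove this for data from any interval of ages. The noise is arbitrary and $f$ need not be continuous. The number of rates is also identified, as is their joint law within a nonparametric class. Our one extra condition on $f$, a growth bound at age zero, is sharp and holds automatically in the original model. With lognormal rates, uniqueness extends to all monotone models of any latent dimension. For the decoders used in practice, two ages suffice and one does not.

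## 1 Introduction

People age at different speeds, and within one person the lungs, heart and brain may decline at different speeds. Measuring these speeds directly takes years of follow-up. Large health datasets mostly offer a single visit per person, with different people seen at different ages.

Pierson et al. (2019) proposed a latent-variable model for such data. An individual has a vector $r$ of aging rates, and their features at age $t$ are a nonlinear function $f(rt)$ plus a term $\epsilon$ whose law does not depend on age. The main theorem of that paper says that two twice continuously differentiable order isomorphisms, with equally smooth inverses, agree up to permutation if they generate the same data. It assumes that the number of rates, their distribution, and the distribution of $\epsilon$ are all known. The last assumption is especially demanding, because $\epsilon$ contains every difference between people that is unrelated to aging. Pierson et al. learn its distribution in their experiments and leave identifiability in that setting as a conjecture.

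Can cross-sectional data separate aging from all other variation? Later results on nonlinear latent models with unknown noise require the noise to split into independent parts (Hälvä et al., 2021; Gassiat et al., 2022; Zheng et al., 2025; Moran and Krishnan, 2026). That requirement is unsuitable here, since a trait such as body size affects many features at once.

In this paper, we show that the separation is possible for every noise distribution. We first strengthen the noiseless theorem by removing smoothness and allowing the competing decoder to be merely monotone (Section 3.1). Our main result then identifies the decoder, the noise law, the number of rates and their joint law from any interval of ages (Section 3.2).

We also study the way the model is fitted. Pierson et al. optimize over monotone functions, and report as unexplained that the result is nearly an order isomorphism. We show that if the true decoder is an order isomorphism, every exact monotone fit recovers it, even with too many latent dimensions. For their parametrization, two ages are enough (Section 4).

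## 2 Model

Write $\mathbb R_+=(0,\infty)$. A *model* $M=(\pi,f,\nu)$ generates the features at age $t>0$ as
$$x_t=f(rt)+\epsilon .$$
The *rates* $r\in\mathbb R_+^k$ have law $\pi$, called the *prior*. The *decoder* $f\colon\mathbb R_+^k\to\mathbb R^d$ is Borel measurable. The *noise* $\epsilon\in\mathbb R^d$ is independent of $r$ and has law $\nu$ at every age. We denote the law of $x_t$ by $P_t$. A competing model is written $\hat M=(\hat\pi,\hat f,\hat\nu)$ and has its own latent dimension $\hat k$. Logarithms and exponentials of vectors are taken coordinatewise.

**Noise.** We assume nothing about $\nu$. Its coordinates may be dependent, it may have no moments, and its characteristic function may vanish on an open set.

**Priors.** Throughout, every prior has a density that is positive almost everywhere on its orthant. We call $\pi$ *regular* if also

1. $\mathbb E\,r_j^{-a}<\infty$ for some $a>0$ and all $j$, and
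2. $t\mapsto \mathbb E\,h(rt)$ is real-analytic on $\mathbb R_+$ for every bounded Borel function $h$.

The prior $\mathrm{lognormal}(0,\sigma^2I)$ of Pierson et al. is regular. So are all nondegenerate multivariate lognormals, products of gamma laws, and finite mixtures of these. Any prior satisfying the first condition becomes regular when all rates are multiplied by one independent lognormal factor, however small its variance (Appendix A.3).

**Equivalence.** Relabeling the rates, changing their units, or moving a constant between $f$ and $\epsilon$ does not change the data. We call $M$ and $\hat M$ *equivalent* if $\hat k=k$ and
$$\hat f(z)=f(Bz)+c\ \text{ for a.e. } z,\qquad B\hat r\overset d=r,\qquad \hat\epsilon+c\overset d=\epsilon, \tag{1}$$
where $c\in\mathbb R^d$ and $B$ is a permutation matrix times a positive diagonal matrix. Equivalent models agree on the joint law of individual changes $f(rt')-f(rt)$ over any finite set of ages.

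## 3 Identifiability

We ask when the distributions $P_t$ determine a model up to equivalence. Write $u\preceq v$ if every coordinate of $u$ is at most the corresponding coordinate of $v$. We use the terminology of Pierson et al.

**Definition 1.** A decoder is *monotone* if $u\preceq v$ implies $f(u)\preceq f(v)$. It is an *order isomorphism* if the converse implication holds too.

If $f$ is continuous and $\hat f$ is monotone, the first identity in (1) holds at every $z$, as one sees by approaching $z$ from above and below.

Three examples show what a theorem has to assume.

**Example 1 (monotonicity does not identify $f$).** Let $k=d\ge3$, $\epsilon=0$ and $r\sim\mathrm{lognormal}(0,\sigma^2I)$. Take $f(z)=\exp(A\log z)$, where $A$ is invertible with positive entries. Let $R\neq I$ be a rotation that fixes $\mathbf 1$ and is close to $I$. Then $\hat f(z)=\exp(AR\log z)$ is also monotone and gives the same $P_t$ for all $t$. Equivalence would force $c=0$ and make $R$ a permutation matrix. This is the rotation example of Pierson et al., adapted to monotone decoders.

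**Example 2 (one age does not identify the noise).** The lognormal law is a generalized gamma convolution (Thorin, 1977), hence self-decomposable. In particular, $r\overset d=r/2+\eta$ for some $\eta$ independent of $r$. At a fixed age $t_0$, the decoder $f(z)=z$ without noise therefore gives the same data as $\hat f(z)=z/2$ with noise $t_0\eta$.

**Example 3 (a logarithmic singularity defeats all ages).** Let $k=2$, $d=3$, $r\sim\mathrm{lognormal}(0,\sigma^2I)$ and $\kappa>0$. For $\theta\in(0,1)$, put
$$A_\theta=\begin{pmatrix}1&0\\0&1\\\theta&1-\theta\end{pmatrix},\qquad f_\theta(z)=\kappa A_\theta\log z,\qquad \nu_\theta=\mathcal N\big(0,\kappa^2\sigma^2(4I-A_\theta A_\theta^\top)\big).$$
The covariance is positive definite because $\|A_\theta\|_F^2\le3$. Each $f_\theta$ is a smooth order isomorphism. Yet $P_t=\mathcal N(\kappa\log t\,\mathbf 1,\,4\kappa^2\sigma^2I)$ for every $\theta$ and $t$. Different values of $\theta$ give inequivalent models: the first two features force $B$ in (1) to be diagonal, and the third then determines $\theta$.

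### 3.1 Noiseless setting ($\epsilon=0$)

The following quantity decides whether a monotone fit is the correct one.

**Definition 2.** The *concordance* of a prior is $\tau(\pi)=\mathbb P(r\preceq r')$, where $r$ and $r'$ are independent draws from $\pi$.

Up to normalization, this is the multivariate Kendall's tau (Joe, 1990). It equals $2^{-k}$ when the $k$ rates are independent.

**Proposition 1.** *Let $f$ be an order isomorphism and let $\hat f$ be monotone. Suppose that $f(rt)\overset d=\hat f(\hat rt)$ for one age $t$. Then $\tau(\hat\pi)\le\tau(\pi)$, with equality if $\hat f$ is an order isomorphism.*

*Whenever equality holds, $\hat k=k$ and there is a map*
$$q(z)=\big(q_1(z_{\rho(1)}),\dots,q_k(z_{\rho(k)})\big), \tag{2}$$
*with $\rho$ a permutation and each $q_j$ an increasing bijection of $\mathbb R_+$, such that $\hat f=f\circ q$ a.e. and $q(\hat rt)\overset d=rt$. If $\hat\pi=\pi$ and the marginals of $\pi$ are identical, each $q_j$ is the identity.*

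For their prior, the last sentence contains Proposition 1 of Pierson et al. It needs no smoothness, and $\hat f$ is not assumed to be injective.

Complete proofs are in Appendix A. Here the idea is to couple the two latent states so that they produce the same features. Two individuals who are ordered in the fitted latent space are then ordered in the true one, which gives the inequality. Equality forces the two orders to agree almost surely, and the next lemma applies.

**Lemma 1.** *Let $X\in\mathbb R_+^{\hat k}$ and $Y\in\mathbb R_+^k$ each have an a.e. positive density. Let $(X',Y')$ be an independent copy of $(X,Y)$. If almost surely $X\preceq X'\iff Y\preceq Y'$, then $\hat k=k$ and $Y=q(X)$ almost surely for a map $q$ of the form (2).*

### 3.2 Noisy setting ($\nu$ unknown)

To exclude Example 3, we require of the true decoder that
$$\|f(t\mathbf 1)\|=o\big(\log(1/t)\big)\qquad\text{as }t\downarrow0. \tag{G}$$
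Example 3 shows that $o$ cannot be replaced by $O$, even with an arbitrarily small constant. The decoders of Pierson et al. are defined and monotone on all of $\mathbb R^k$, so $f(t\mathbf 1)$ is bounded for $t\le 1$ and (G) is automatic.

**Proposition 2 (main result).** *Let $M$ and $\hat M$ have regular priors and arbitrary noise laws. Let $f$ be an order isomorphism satisfying (G), and let $\hat f$ be monotone. Suppose that $P_t=\hat P_t$ on a set of ages with an accumulation point in $\mathbb R_+$. Then*
$$\tau(\hat\pi)\le\tau(\pi),\quad\text{with equality if and only if $M$ and $\hat M$ are equivalent.}$$
*In particular, the models are equivalent in each of the following cases:*

- *(a) $\hat f$ is an order isomorphism;*
- *(b) both priors have independent coordinates and $\hat k\le k$;*
- *(c) $\hat\pi=\pi$.*

*In case (c), if the marginals of $\pi$ are identical, then $B$ in (1) is a permutation matrix.*

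Case (c) proves the conjecture of Pierson et al. for order-isomorphic $f$ and any interval of ages. Case (a) goes further: among order-isomorphic models, none of $k$, $\pi$ and $\nu$ has to be known, and the rates may be dependent.

The main step is that monotonicity alone separates the noise from the signal, although by Example 1 it does not identify the decoder.

**Lemma 2.** *Let $M$ and $\hat M$ have regular priors and monotone decoders, with $f$ satisfying (G). Suppose that $P_t=\hat P_t$ on a set of ages with an accumulation point in $\mathbb R_+$. Then there is $c\in\mathbb R^d$ such that $\hat\epsilon+c\overset d=\epsilon$ and $\hat f(\hat rt)\overset d=f(rt)+c$ for all $t>0$.*

Regularity extends the equality $P_t=\hat P_t$ to all ages. By (G), there are long stretches of log-age on which both decoders are nearly constant along the diagonal. Monotonicity makes them nearly constant on the surrounding boxes, so at those ages the data are nearly pure noise. Once $\nu$ is known, we can cancel it regardless of the zeros of its characteristic function, because the signals have light lower tails. Proposition 1 then applies at every age, and comparing ages shows that $q$ is linear.

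## 4 Learning order isomorphisms

Order isomorphism is a difficult constraint to impose, so in practice one fits a monotone decoder. Proposition 2(c) shows that this relaxation creates no spurious exact fits when $k$ is chosen correctly. For lognormal rates, it is also harmless to choose too many dimensions.

**Proposition 3.** *In Proposition 2, let $\pi$ and $\hat\pi$ be $\mathrm{lognormal}(0,\sigma^2I)$ with the same $\sigma$, in any dimensions $k$ and $\hat k$. Then $\hat k\ge k$, and there are distinct indices $l_1,\dots,l_k$ and a vector $c$ such that*
$$\hat f(z)=f(z_{l_1},\dots,z_{l_k})+c\ \text{ a.e.},\qquad\hat\epsilon+c\overset d=\epsilon .$$

Thus an exact fit ignores its surplus coordinates. The proof uses Gaussian isoperimetry, and the conclusion can fail for other priors. With independent standard exponential rates, $f(z)=z$ and $\hat f(z_1,z_2)=2\min(z_1,z_2)$ give the same data at all ages.

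**Two ages.** Propositions 2 and 3 use infinitely many ages. For the parametrization implemented by Pierson et al., a different argument needs only two. Their decoders have the form
$$f_i(z)=s_i\big((Az)_i\big),\qquad i=1,\dots,d, \tag{3}$$
with $A$ a non-negative $d\times k$ matrix and each $s_i$ a positive combination of powers.

We allow each $s_i\colon[0,\infty)\to\mathbb R$ to be any continuous, strictly increasing function that is *tame*, meaning definable in the real field with exponentiation. This includes finite sums of real powers, splines with finitely many knots, and neural networks with ReLU, sigmoid or softplus units. We use only one fact about tame functions: a difference $v\mapsto s(av)-\hat s(\hat av)$ is monotone on each of finitely many intervals covering $[0,\infty)$. It follows from o-minimality (Wilkie, 1996) and the monotonicity theorem (van den Dries, 1998, Chapter 3).

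Call $A$ *anchored* if, for each column $j$, some row has its only non-zero entry in column $j$. This is the condition that Pierson et al. use to certify an order isomorphism.

**Proposition 4.** *Let $f$ and $\hat f$ have the form (3), with continuous, strictly increasing, tame $s_i$ and $\hat s_i$. Suppose that $A$ is anchored, and that either $\hat k\le k$ or $\hat A$ is anchored. Let the rates in both models be i.i.d. from one law whose logarithm has a positive, strictly log-concave density on $\mathbb R$, such as a lognormal or gamma law. Let the noise laws be arbitrary.*

*If $P_t=\hat P_t$ at two distinct ages, then $M$ and $\hat M$ are equivalent, with $B$ a permutation matrix.*

By Example 2, two ages are necessary. The anchor rows need not be known.

The proof first eliminates the noise by comparing the two ages. Limits of the resulting Laplace transform identity set chosen rates to zero, which matches the anchors and reduces the problem to one dimension. There, a reflection argument rules out a first point at which the decoders disagree.

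## 5 Related work

**Monotone latent models.** The closest work is Pierson et al. (2019), who introduced the model, the order isomorphism condition and the class (3). Xi and Bloem-Reddy (2023) identify generative models within classes of triangular monotone maps, with the noise law fixed. In both works, the true and competing decoders lie in the same rigid class. Proposition 1 asks only monotonicity of the competitor. The diagonal form of bijective order isomorphisms of the orthant is known without smoothness (see Artstein-Avidan and Slomka, 2012), and we include a proof for completeness.

**Unknown noise.** Gassiat et al. (2022) deconvolve unknown noise that consists of two independent blocks, and Hälvä et al. (2021) extend this approach to nonlinear ICA. Like them, we compare characteristic functions near the origin and continue analytically. Zheng et al. (2025) allow non-additive noise but need three conditionally independent groups of features. Moran and Krishnan (2026) treat diagonal Gaussian noise with two anchor features per factor. We use variation across ages in place of any structure on the noise.

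**Auxiliary variables and snapshots.** Khemakhem et al. (2020) fix the noise law and require an auxiliary variable to move the natural parameters of the prior in at least $k$ independent directions. For lognormal rates, age moves them in only one. Lagemann et al. (2026) identify individual dynamics from snapshots when observed covariates determine each individual's dynamical parameters. Our rates are unobserved.

**Econometrics and measurement error.** For $k=d=1$, the model is a regression on $\log t$ with Berkson error. Wang (2004) treats such regressions parametrically, and Schennach (2013) treats them nonparametrically with an instrument. Several of our steps have econometric precedents. Identification through extreme values of a covariate or of time appears in Elbers and Ridder (1982) and Chamberlain (1986). Recovering a monotone transformation from location shifts is standard for failure-time models (Ridder, 1990). Bonhomme and Sauder (2011) remove common additive components through ratios of characteristic functions.

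## 6 Discussion

Cross-sectional data determine an order-isomorphic model of aging without any knowledge of the variation unrelated to age. When such a model is correct and its lognormal prior is used, any monotone model that fits exactly recovers it. This gives a population-level explanation for the nearly order-isomorphic fits observed by Pierson et al.

Our results concern exact distributions and give no rates of estimation. The analytic continuation in Lemma 2 may be very unstable when the observed ages span a short interval. We also do not know whether finitely many ages suffice for general decoders satisfying (G), or whether Proposition 4 extends to a lognormal prior of unknown variance.

## References

- S. Artstein-Avidan and B. A. Slomka. Order isomorphisms in cones and a characterization of duality for ellipsoids. *Selecta Mathematica*, 18, 2012.
- S. Bonhomme and U. Sauder. Recovering distributions in difference-in-differences models. *Review of Economics and Statistics*, 93, 2011.
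- C. Borell. The Brunn–Minkowski inequality in Gauss space. *Inventiones Mathematicae*, 30, 1975.
- G. Chamberlain. Asymptotic efficiency in semi-parametric models with censoring. *Journal of Econometrics*, 32, 1986.
- C. Elbers and G. Ridder. True and spurious duration dependence. *Review of Economic Studies*, 49, 1982.
- É. Gassiat, S. Le Corff, and L. Lehéricy. Deconvolution with unknown noise distribution is possible for multivariate signals. *Annals of Statistics*, 50, 2022.
- H. Hälvä, S. Le Corff, L. Lehéricy, J. So, Y. Zhu, É. Gassiat, and A. Hyvärinen. Disentangling identifiable features from noisy data with structured nonlinear ICA. *NeurIPS*, 2021.
- H. Joe. Multivariate concordance. *Journal of Multivariate Analysis*, 35, 1990.
- I. Khemakhem, D. P. Kingma, R. P. Monti, and A. Hyvärinen. Variational autoencoders and nonlinear ICA: a unifying framework. *AISTATS*, 2020.
- C. Lagemann, K. Lagemann, S. L. Brunton, and S. Mukherjee. Learning individual dynamics from sparse cross-sectional snapshots. arXiv:2605.23470, 2026.
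- G. E. Moran and A. Krishnan. Nonlinear multi-study sparse factor analysis. arXiv:2601.18128, 2026.
- E. Pierson, P. W. Koh, T. Hashimoto, D. Koller, J. Leskovec, N. Eriksson, and P. Liang. Inferring multidimensional rates of aging from cross-sectional data. *AISTATS*, 2019. arXiv:1807.04709.
- G. Ridder. The non-parametric identification of generalized accelerated failure-time models. *Review of Economic Studies*, 57, 1990.
- S. M. Schennach. Regressions with Berkson errors in covariates: a nonparametric approach. *Annals of Statistics*, 41, 2013.
- V. N. Sudakov and B. S. Tsirelson. Extremal properties of half-spaces for spherically invariant measures. *Journal of Soviet Mathematics*, 9, 1978.
- O. Thorin. On the infinite divisibility of the lognormal distribution. *Scandinavian Actuarial Journal*, 1977.
- L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.
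- L. Wang. Estimation of nonlinear models with Berkson measurement errors. *Annals of Statistics*, 32, 2004.
- A. J. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *Journal of the AMS*, 9, 1996.
- Q. Xi and B. Bloem-Reddy. Indeterminacy in generative models: characterization and strong identifiability. *AISTATS*, 2023.
- Y. Zheng, Y. Liu, J. Yao, Y. Hu, and K. Zhang. Nonparametric factor analysis and beyond. *AISTATS*, 2025.

## A Proofs

### A.1 Almost sure order isomorphisms

We begin with the known deterministic statement.

**Lemma 3.** *If $q\colon\mathbb R_+^{\hat k}\to\mathbb R_+^k$ is a bijective order isomorphism, then $\hat k=k$ and $q$ has the form (2).*

*Proof.* The map $q$ preserves least upper bounds and greatest lower bounds. So each of its coordinates $\phi$ satisfies
$$\phi(x\vee y)=\max\{\phi(x),\phi(y)\},\qquad\phi(x\wedge y)=\min\{\phi(x),\phi(y)\}.$$
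Consider the box $[1/n,n]^{\hat k}$, with least corner $a$ and greatest corner $b$. For $x$ in the box, let $x^{(l)}$ be $a$ with its $l$-th coordinate replaced by $x_l$. Since $b^{(l)}\wedge b^{(l')}=a$ for $l\ne l'$, at most one $l$ has $\phi(b^{(l)})>\phi(a)$. For every other $l$, monotonicity gives $\phi(x^{(l)})=\phi(a)$. As $\phi(x)=\max_l\phi(x^{(l)})$, the function $\phi$ depends on at most one coordinate on the box.

For large $n$, $\phi$ is not constant on the box, and that coordinate is then independent of $n$. Thus the $j$-th coordinate of $q$ depends on a single input coordinate $\rho(j)$. Injectivity makes $\rho$ onto, so $k\ge\hat k$. The same argument for $q^{-1}$ gives $k=\hat k$. Hence $\rho$ is a permutation, and each $q_j$ is an increasing bijection. ∎

**Proof of Lemma 1.** Let $\Gamma$ be the set of pairs $(x,y)\in\mathbb R_+^{\hat k}\times\mathbb R_+^k$ for which the events $\{X\preceq x\}$ and $\{Y\preceq y\}$ differ by a null set. By the hypothesis and Fubini's theorem, $(X,Y)\in\Gamma$ almost surely. The marginals have no atoms, so the indicators of these events are continuous in $x$ and $y$ as elements of $L^1$. Hence $\Gamma$ is relatively closed.

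Since $X$ has a positive density, $x\preceq x'$ holds exactly when $\mathbb P(X\preceq x,\ X\not\preceq x')=0$. The same is true of $Y$. Therefore
$$x\preceq x'\iff y\preceq y'\qquad\text{for all }(x,y),(x',y')\in\Gamma. \tag{4}$$

The projection of $\Gamma$ to $\mathbb R_+^{\hat k}$ is dense. Given any $x$, choose $(x^\pm,y^\pm)\in\Gamma$ with $x^-_l<x_l<x^+_l$ for all $l$. Choose also $(x^n,y^n)\in\Gamma$ with $x^n\to x$. By (4), $y^n$ eventually lies in the compact box between $y^-$ and $y^+$. Any limit point $y$ then satisfies $(x,y)\in\Gamma$. So this projection is onto, and by symmetry so is the other one.

By (4), $\Gamma$ is the graph of a bijective order isomorphism. Lemma 3 completes the proof. ∎

### A.2 Identifiability in the noiseless setting

**Proof of Proposition 1.** Draw $w$ from the common law of $f(rt)$ and $\hat f(\hat rt)$. Draw $X$ from the conditional law of $\hat rt$ given $\hat f(\hat rt)=w$, and $Y$ from the conditional law of $rt$ given $f(rt)=w$. Then $X\overset d=\hat rt$, $Y\overset d=rt$, and $\hat f(X)=f(Y)$ almost surely. For an independent copy $(X',Y')$, almost surely
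$$X\preceq X'\implies\hat f(X)\preceq\hat f(X')\iff f(Y)\preceq f(Y')\iff Y\preceq Y'.$$
The first event has probability $\tau(\hat\pi)$ and the last has probability $\tau(\pi)$. This proves the inequality. If $\hat f$ is an order isomorphism, the first implication reverses and equality holds.

Whenever equality holds, the first and last events agree almost surely. Lemma 1 gives $\hat k=k$ and $Y=q(X)$. Hence $\hat f=f\circ q$ a.e. and $q(\hat rt)\overset d=rt$.

Let $F_j$ and $\hat F_j$ be the distribution functions of $r_j$ and $\hat r_j$. They are continuous and strictly increasing on $\mathbb R_+$. From $q(\hat rt)\overset d=rt$ we obtain
$$F_j\big(q_j(tv)/t\big)=\hat F_{\rho(j)}(v)\qquad\text{for all }v>0. \tag{5}$$
If all these distribution functions coincide, each $q_j$ is the identity. ∎

### A.3 Identifiability in the noisy setting

We first check the examples of regular priors from Section 2. The negative moment condition is immediate in each case, so we verify analyticity.

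Suppose that $r=e^Nv$, where $N$ is a nondegenerate normal variable with density $\varphi$, independent of the vector $v$. Then
$$\mathbb E\,h(re^u)=\int\mathbb E[h(e^yv)]\,\varphi(y-u)\,dy.$$
This is the convolution of a bounded function with a Gaussian, so it is entire in $u$. Every nondegenerate lognormal vector has this form, because its log-covariance $\Sigma$ leaves $\Sigma-\eta\mathbf 1\mathbf 1^\top$ positive definite for small $\eta>0$.

For independent gamma rates with shapes $\alpha_j$ and rates $\beta_j$,
$$\mathbb E\,h(rt)=C\,t^{-\sum_j\alpha_j}\int h(z)\prod_jz_j^{\alpha_j-1}e^{-\beta_jz_j/t}\,dz,$$
which is holomorphic for $\operatorname{Re}t>0$. Finite mixtures preserve both conditions.

Next we record a classical uniqueness property of Fourier transforms.

**Lemma 4.** *Let $\mu$ be a finite signed measure on $\mathbb R^d$ with $\int e^{-bx_i}\,d|\mu|<\infty$ for all $b\ge0$ and all $i$. If the Fourier transform of $\mu$ vanishes on a non-empty open set, then $\mu=0$.*

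*Proof.* Suppose that the transform vanishes on a box $J_1\times\dots\times J_d$ of open intervals. Fix $\xi_i\in J_i$ for $i\ge2$. As a function of $\xi_1$, the integral $\int e^{\mathrm i\xi\cdot x}d\mu$ is continuous on the closed upper half-plane and holomorphic in its interior. It vanishes on $J_1$, so it vanishes identically by Schwarz reflection and the identity theorem. Thus the transform vanishes on $\mathbb R\times J_2\times\dots\times J_d$. Repeating this for the remaining coordinates shows that it vanishes everywhere. ∎

**Proof of Lemma 2.** Put $m(u)=f(e^u\mathbf 1)$ and $\hat m(u)=\hat f(e^u\mathbf 1)$. Both are coordinatewise nondecreasing. Condition (G) says that $m(u)=o(|u|)$ as $u\to-\infty$.

*Step 1: the models agree at all ages.* For a Borel set $S$, we have $P_t(S)=\mathbb E\,h(rt)$ with $h(z)=\nu(S-f(z))$. So $P_t(S)$ is analytic in $t$, and likewise $\hat P_t(S)$. The identity theorem gives $P_t=\hat P_t$ for all $t>0$.

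*Step 2: $\hat f$ also satisfies (G).* Choose $C$ so that the event $\{\|\log r\|_\infty\le C,\ \|\epsilon\|_\infty\le C\}$ and its analogue in $\hat M$ both have probability greater than $1/2$. By monotonicity and Step 1, each of the boxes
$$\big[m(u-C)-C\mathbf 1,\ m(u+C)+C\mathbf 1\big],\qquad\big[\hat m(u-C)-C\mathbf 1,\ \hat m(u+C)+C\mathbf 1\big]$$
has $P_{e^u}$-measure greater than $1/2$. They therefore intersect, for every $u$. It follows that
$$m(u-2C)-2C\mathbf 1\preceq\hat m(u)\preceq\hat m(0)\qquad\text{for }u\le0.$$
Hence $\hat m(u)=o(|u|)$ as $u\to-\infty$.

*Step 3: the noise laws agree up to translation.* The function $w(u)=\sum_i(m_i(u)+\hat m_i(u))$ is nondecreasing and is $o(|u|)$ at $-\infty$. For each integer $n\ge1$, there is $u_n$ with
$$w(u_n+n)-w(u_n-n)\le1/n.$$
Otherwise, summing over adjacent intervals would give $w(0)-w(-2nN)>N/n$ for all $N\ge1$, contradicting the growth bound.

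On the event $\|\log r\|_\infty\le n$, both $f(re^{u_n})$ and $m(u_n)$ lie between $m(u_n-n)$ and $m(u_n+n)$. So $f(re^{u_n})-m(u_n)\to0$ in probability, and the same holds in $\hat M$. If $X_n$ has law $P_{e^{u_n}}$, then
$$X_n-m(u_n)\to\epsilon\quad\text{and}\quad X_n-\hat m(u_n)\to\hat\epsilon\quad\text{in distribution.}$$
Both sequences are tight, so the vectors $\hat m(u_n)-m(u_n)$ are bounded. Any limit point $c$ satisfies $\hat\epsilon+c\overset d=\epsilon$.

*Step 4: the noise can be cancelled.* Fix $t>0$. The characteristic function of $\epsilon$ is non-zero near the origin. By Steps 1 and 3, the characteristic functions of $f(rt)+c$ and $\hat f(\hat rt)$ therefore agree near the origin.

For every $\eta>0$, monotonicity and (G) give a constant $C_{\eta,t}$ such that
$$-f_i(rt)\le-m_i\big(\log t+\min_j\log r_j\big)\le C_{\eta,t}+\eta\max_j\log^+(1/r_j).$$
Given $b>0$, take $\eta=a/b$, where $a$ is the exponent in the definition of a regular prior. This shows that $\mathbb E\,e^{-bf_i(rt)}<\infty$. By Step 2, the same holds for $\hat f$. Lemma 4, applied to the difference of the two laws, shows that they are equal. ∎

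**Proof of Proposition 2.** Take $c$ from Lemma 2, and replace $(\hat f,\hat\epsilon)$ by $(\hat f-c,\hat\epsilon+c)$. Then $\hat\nu=\nu$ and $\hat f(\hat rt)\overset d=f(rt)$ for all $t>0$. Proposition 1 gives $\tau(\hat\pi)\le\tau(\pi)$. Equivalent models have equal concordance, because $B$ is an order isomorphism.

Conversely, suppose that the concordances are equal. For each $t$, Proposition 1 gives a map $q^t$ of the form (2) with $\hat f=f\circ q^t$ a.e. These maps are continuous and $f$ is injective, so they all equal one map $q$. Thus (5) holds for this $q$ at every $t$. Setting $v=1$ gives
$$q_j(t)=t\,F_j^{-1}\big(\hat F_{\rho(j)}(1)\big)\qquad\text{for all }t>0.$$
So $q(z)=Bz$ for a matrix $B$ as in (1), and $B\hat r\overset d=r$. The models are equivalent.

It remains to check equality in the three cases. Case (a) follows from Proposition 1. In case (b), $\tau(\hat\pi)=2^{-\hat k}\ge2^{-k}=\tau(\pi)$. Case (c) is immediate, and with identical marginals the last display gives $q_j(t)=t$. ∎

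### A.4 Surplus latent dimensions

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^{\hat k}$ and $\Phi$ the standard normal distribution function. For a closed set $D$, let $D^h$ be the set of points within Euclidean distance at most $h$ of $D$. The Gaussian isoperimetric inequality (Borell, 1975; Sudakov and Tsirelson, 1978) states that $\gamma(D)=\Phi(a)$ implies $\gamma(D^h)\ge\Phi(a+h)$ for all $h>0$.

**Lemma 5.** *Let $D\subset\mathbb R^{\hat k}$ be a closed lower set, meaning that $x\preceq y\in D$ implies $x\in D$. Let $a\in\mathbb R$, and suppose that $\gamma(D+h\mathbf 1)=\Phi(a+h)$ for all $h\ge0$. Then $D=\{x:x_l\le a\}$ for some $l$.*

*Proof.* Since $D$ is a lower set, $D^h\subset D+h\mathbf 1$. By isoperimetry, the difference is null. It is in fact empty. If it contained $x$, then, as $D^h$ is closed, it would contain all points $x'\preceq x$ near $x$, which form a set of positive measure. So $D^h=D+h\mathbf 1$.

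Let $y$ be a boundary point of $D$. For each $h>0$, there is $w\in D$ with $\|y+h\mathbf 1-w\|_2\le h$. Some coordinate has $w_l\le y_l$, since otherwise $y$ would be an interior point. These two facts force $w=y+h(\mathbf 1-e_l)$, where $e_l$ is the $l$-th unit vector. One index $l$ occurs for arbitrarily large $h$, and hence $\{x:x_l\le y_l\}\subset D$.

The set $D$ is neither empty nor the whole space. Moving along $\mathbf 1$ shows that every point of $D$ lies below a boundary point. Thus $D=\bigcup_{l\in J}\{x:x_l\le b_l\}$ for a non-empty index set $J$ and real numbers $b_l$. The hypothesis becomes
$$1-\Phi(a+h)=\prod_{l\in J}\big(1-\Phi(b_l+h)\big).$$
As $h\to\infty$, the logarithms of the two sides are asymptotic to $-h^2/2$ and $-|J|h^2/2$. Therefore $|J|=1$, and then $b_l=a$. ∎

**Proof of Proposition 3.** By Lemma 2, after a translation we may assume that $\hat\nu=\nu$ and $\hat f(\hat rt)\overset d=f(rt)$ for all $t$. An injective Borel map has a Borel image and a Borel inverse, by the Lusin–Souslin theorem. So
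$$Q(y)=\sigma^{-1}\log f^{-1}\big(\hat f(e^{\sigma y})\big)$$
is defined on a Borel set $E\subset\mathbb R^{\hat k}$ with null complement. It is monotone on $E$. For $Z\sim\gamma$ and every real $u$, we have $Q(Z+u\mathbf 1)\sim\mathcal N(u\mathbf 1,I_k)$.

Fix $j$ and $a\in\mathbb R$, and let $S=\{y\in E:Q_j(y)\le a\}$. Then $\gamma(S+h\mathbf 1)=\Phi(a+h)$ for all $h$. Let $D$ be the closure of the set of points lying below a point of $S$. This is a closed lower set containing $S$. Monotonicity gives $(D-\eta\mathbf 1)\cap E\subset S$ for every $\eta>0$. Hence
$$\Phi(a+h)\le\gamma(D+h\mathbf 1)\le\Phi(a+h+\eta).$$
Letting $\eta\downarrow0$ shows that $D=S$ up to a null set and that Lemma 5 applies.

Thus $\{Q_j\le a\}=\{y_l\le a\}$ up to a null set, for some index $l$. These sets increase with $a$, so $l=l_j$ does not depend on $a$. Taking all rational $a$ gives $Q_j(y)=y_{l_j}$ a.e. The indices $l_j$ are distinct because the coordinates of $Q(Z)$ are independent. The definition of $Q$ now gives the claim. ∎

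### A.5 Identifiability from two ages

Work under the assumptions of Proposition 4, and call the ages $t_0<t_1$. By moving constants into the noise, assume that $s_i(0)=\hat s_i(0)=0$. Both decoders are then non-negative and continuous on their closed orthants. We take $r$ and $\hat r$ to be independent.

For a set $I$ of features, let $N(I)$ be the set of columns $j$ with $A_{ij}>0$ for some $i\in I$. Let $f^I(z)$ be the value of $f$ after the coordinates of $z$ in $N(I)$ are set to zero. Define $\hat N(I)$ and $\hat f^I$ in the same way from $\hat A$.

**Lemma 6.** *For every set $I$ of features,*
$$f^I(rt_0)+\hat f^I(\hat rt_1)\overset d=f^I(rt_1)+\hat f^I(\hat rt_0). \tag{6}$$

*Proof.* First let $I=\emptyset$. Adding independent copies of $\epsilon$ and $\hat\epsilon$ to the two sides gives the laws $P_{t_0}*\hat P_{t_1}$ and $P_{t_1}*\hat P_{t_0}$, which are equal. So the characteristic functions of the two sides agree near the origin. Both sides are non-negative, and Lemma 4 gives (6). In terms of $L_t(\lambda)=\mathbb E\,e^{-\lambda\cdot f(rt)}$ and its analogue $\hat L_t$, this says
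$$L_{t_0}(\lambda)\hat L_{t_1}(\lambda)=L_{t_1}(\lambda)\hat L_{t_0}(\lambda)\qquad\text{for all }\lambda\succeq0. \tag{7}$$

For general $I$, let $\mathbf 1_I$ be its indicator vector. We claim that
$$\frac{L_t(\lambda+n\mathbf 1_I)}{L_t(n\mathbf 1_I)}\longrightarrow\mathbb E\,e^{-\lambda\cdot f^I(rt)}\qquad\text{as }n\to\infty. \tag{8}$$
This is trivial if $N(I)$ is empty. Otherwise, put $w=\sum_{i\in I}f_i$. The left side is the mean of the bounded continuous function $e^{-\lambda\cdot f(z)}$ under the law of $rt$ reweighted by $e^{-nw(z)}$. The weight depends only on the coordinates in $N(I)$. So the other coordinates keep their law and remain independent of these.

For $\eta>0$, there is $b>0$ such that $w(z)\ge b$ whenever $\max_{j\in N(I)}z_j\ge\eta$. The reweighted probability of this event is at most
$$\frac{e^{-nb/2}}{\mathbb P\big(w(rt)\le b/2\big)}.$$
The denominator is positive, because $w$ is continuous, $w(0)=0$, and the prior has a positive density. So the bound tends to zero, and the coordinates in $N(I)$ tend to zero in probability. This proves (8). The same argument applies to $\hat M$.

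Now divide (7) at $\lambda+n\mathbf 1_I$ by (7) at $n\mathbf 1_I$, and let $n\to\infty$. By (8), the two sides of (6) have the same Laplace transform. ∎

Let $Z_0$ and $Z_1$ be independent, with the laws of $r_1t_0$ and $r_1t_1$. Their densities are $p_i(v)=\varphi(\log v-\log t_i)/v$, where $\varphi$ is the density of $\log r_1$. Strict log-concavity of $\varphi$ makes $p_1/p_0$ strictly increasing. In particular, $Z_0$ and $Z_1$ have different laws.

**Lemma 7.** *Let $\phi,\psi\colon[0,\infty)\to[0,\infty)$ be continuous and vanish at $0$. Suppose that each is strictly increasing or identically zero, and that $\psi-\phi$ is monotone on each of finitely many intervals covering $[0,\infty)$. If*
$$\phi(Z_0)+\psi(Z_1)\overset d=\phi(Z_1)+\psi(Z_0),$$
*then $\phi=\psi$.*

*Proof.* If exactly one function were zero, the hypothesis would give $Z_0\overset d=Z_1$. So we may assume that both are strictly increasing.

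Suppose that $\delta=\psi-\phi$ is not identically zero. Let $v_0\ge0$ be the largest number such that $\delta=0$ on $[0,v_0]$. Choose $v_1>v_0$ so that $\delta$ is monotone on $[v_0,v_1]$. After exchanging $\phi$ and $\psi$ if necessary, $\delta$ is nondecreasing on $[0,v_1]$ and positive on $(v_0,v_1]$.

Put $b=\phi(v_1)$ and
$$\Delta(u,v)=\big(b-\phi(v)-\psi(u)\big)_+-\big(b-\phi(u)-\psi(v)\big)_+ .$$
This function is bounded, continuous and antisymmetric. By hypothesis $\mathbb E\,\Delta(Z_0,Z_1)=0$. Reflecting the region $u>v$ across the diagonal gives
$$\iint_{0<u<v}\Delta(u,v)\,\big[p_0(u)p_1(v)-p_0(v)p_1(u)\big]\,du\,dv=0. \tag{9}$$
The bracket is strictly positive on this region. We check the sign of $\Delta$ there.

- If $v\ge v_1$, then $\phi(v)\ge b$ and $\psi(v)\ge\psi(v_1)>b$. So $\Delta(u,v)=0$.
- If $v<v_1$, then $\phi(u)+\psi(v)-\phi(v)-\psi(u)=\delta(v)-\delta(u)\ge0$. So $\Delta(u,v)\ge0$.

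For $v\in(v_0,v_1)$, we also have $\Delta(0,v)=b-\phi(v)-(b-\psi(v))_+>0$. By continuity, $\Delta>0$ on a non-empty open subset of the region. This contradicts (9). ∎

**Proof of Proposition 4.**

*Step 1: matching the anchors.* For each $j\le k$, choose a row $i_j$ of $A$ whose only non-zero entry is in column $j$. Put $I_j=\{i_l:l\ne j\}$, so that $f^{I_j}(z)=f(z_je_j)$.

Feature $i_j$ of $f^{I_j}$ is a strictly increasing function of $z_j$. If feature $i_j$ of $\hat f^{I_j}$ were identically zero, (6) would give $Z_0\overset d=Z_1$. Hence there is a column
$$\rho(j)\in\hat N(\{i_j\})\setminus\hat N(I_j).$$
For $l\ne j$ we have $\rho(l)\in\hat N(I_j)$. So $\rho$ is injective and $\hat k\ge k$.

The reverse inequality holds by assumption or, if $\hat A$ is anchored, by exchanging the models. Thus $\hat k=k$, $\rho$ is a permutation, and $\hat N(I_j)$ consists of all columns except $\rho(j)$. Relabel the fitted rates so that $\rho$ is the identity. Then $\hat f^{I_j}(z)=\hat f(z_je_j)$.

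*Step 2: matching the decoders.* Apply Lemma 7 to feature $i$ of (6) with $I=I_j$. Tameness supplies the piecewise monotonicity. We obtain
$$s_i(A_{ij}v)=\hat s_i(\hat A_{ij}v)\qquad\text{for all }i,\ j\text{ and }v\ge0. \tag{10}$$
So $A$ and $\hat A$ have the same zero entries. If row $i$ is zero, then $f_i=\hat f_i=0$.

Otherwise, choose $j$ with $A_{ij}>0$ and put $\kappa=\hat A_{ij}/A_{ij}$. By (10), $s_i(v)=\hat s_i(\kappa v)$ for all $v\ge0$. For every column $l$, it follows that $\hat s_i(\hat A_{il})=s_i(A_{il})=\hat s_i(\kappa A_{il})$, so $\hat A_{il}=\kappa A_{il}$. Therefore $\hat f_i(z)=\hat s_i(\kappa(Az)_i)=f_i(z)$.

*Step 3: matching the noise.* The signals $f(rt_0)$ and $\hat f(\hat rt_0)$ now have the same law. They are non-negative, so by Lemma 4 their characteristic function is non-zero on a dense set. Since $P_{t_0}=\hat P_{t_0}$, the characteristic functions of $\epsilon$ and $\hat\epsilon$ agree on that set, and by continuity everywhere. Undoing the relabeling and the initial translations gives (1), with $B$ a permutation matrix. ∎
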